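# Sharp Generalization Bounds for Flow-matching Models of Any Size on Intrinsically Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for flow matching are mostly of two kinds. One charges $S/n$ for a model class of metric entropy $S$, and is vacuous once the model is larger than the sample. The other shows that a very large model reproduces the training set, and so inherits the rate $n^{-1/d}$ of the empirical measure on data of intrinsic dimension $d$. We determine the rate for every model size. Suppose that the loss is weighted in time by $(1-t)^{\kappa-1}$. Then every velocity field in the class that fits the data as well as the true field generates, under stochastic sampling, a law with Wasserstein-$p$ error
$$\widetilde{\mathcal O}\Big(\big((S\wedge n)^{(1-\kappa/d)_+}/n\big)^{1/(2p\vee\kappa)}\Big).$$
We prove matching lower bounds for all $p\ge1$ and $\kappa>0$. The weighting $\kappa=2p$ is minimax optimal at every model size, and when $d>2p$ no other exponent is. Under this weighting the intrinsic rate needs no capacity control at all: it holds simultaneously for all measurable fields with small training loss. Under the usual uniform weighting, the same guarantee holds only at the rate $n^{-1/(2pd)}$. Finally, a single ReLU network trained by a single least-squares problem attains the minimax Wasserstein-2 rate for smooth densities, up to logarithmic factors, with no division of time and no Lipschitz constraint.

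## 1 Introduction

Flow matching (Lipman et al., 2023; Albergo et al., 2025) fits a velocity field by regression and then integrates it to generate samples. Chakraborty, Berthet and Bartlett (2026) showed that it can learn any distribution on $[0,1]^D$ in Wasserstein-$p$ distance at the rate $n^{-1/d}$, where $d$ is essentially the Wasserstein dimension of the target. Their proof conditions on the sample. It shows that the loss minimizer over a network with $n^{\Omega(D/d)}$ weights generates almost exactly the empirical measure. They leave open the treatment of smaller networks, other architectures and optimization error.

Those questions concern models that do not reproduce their training set. The standard tool for such models is a covering argument, which bounds the excess loss by $S/n$ for a class of metric entropy $S$ (see, e.g., Sahoo et al., 2026; Hao and Ji, 2026). This bound is vacuous for $S\ge n$, and it is too weak to give minimax Wasserstein rates for smooth densities. Oko et al. (2023), Fukumizu et al. (2025) and Kumar et al. (2026) reach those rates by dividing time into blocks and assigning each block a network of a different, prescribed size. Fukumizu et al. ask whether this division can be avoided.

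We show that the noise in the objective already limits capacity at each time. At noise level $\sigma$, a class of entropy $S$ can overfit no more than a class of entropy $\min\{S,\sigma^{-d}\}$. The time weighting then determines how much a gain from overfitting at one noise level can offset an error at another. Together these two effects give the sharp rate.

**Summary of Contributions**

- **One bound for all model sizes.** Theorem 2 bounds the Wasserstein-$p$ error of every field in an arbitrary class through its training loss. With the best weighting and $d>2p$, the statistical term is $S^{-1/d}(S/n)^{1/(2p)}$ for $S\le n$, and $n^{-1/d}$ for all larger $S$, including $S=\infty$. The bound depends polynomially on $D$.
- **Sharpness and the optimal weighting.** Theorem 4 shows that empirical risk minimization can be as bad as this bound allows, for every weighting exponent. It also shows that no estimator improves on the exponent $\kappa=2p$.
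- **Minimax rates with one network.** Theorem 5 removes the division of time for smooth densities, in Wasserstein-2 distance and under stochastic sampling.

## 2 Background and Problem Setting

### 2.1 Notations and Definitions

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for Euclidean balls, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, and $\mu g=\int g\,d\mu$. The Wasserstein-$p$ distance is $\mathbb W_p$. The Hellinger distance is normalized so that $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le \mathrm{KL}(\mu\|\nu)$.

Throughout, $n\ge3$, $\xi\in(0,1)$ is a failure probability, and
$$R=2\sqrt D+2\sqrt{\log(n/\xi)}.$$
We denote by $[z]$ the projection of $z\in\mathbb R^D$ onto the closed ball of radius $R$.

The symbol $\lesssim$ hides constants, and $\precsim$ also hides powers of $\log(n/\xi)$. These may depend on fixed parameters such as $p,\kappa,d,D$, but never on $n$ or on the model class.

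### 2.2 Flow-matching

Let $Q$ be a law on $[0,1]^D$, and let $X_1\sim Q$ and $X_0\sim\mathcal N(0,I_D)$ be independent. Put
$$X_t=tX_1+(1-t)X_0,\qquad V=X_1-X_0,\qquad v_Q(x,t)=\mathbb E(V\mid X_t=x).$$
We write $Q_t$ for both the law and the density of $X_t$. For $t<1$,
$$\partial_tQ_t+\operatorname{div}(Q_tv_Q)=0,\qquad \nabla\log Q_t(x)=\frac{t\,v_Q(x,t)-x}{1-t}.\tag{1}$$

The target is $P$, its field is $v_\star=v_P$, and $P_n$ is the empirical measure of the sample $x_1,\dots,x_n$. For a probability measure $\omega$ on $[0,1)$, the training loss is
$$\widehat{\mathcal L}(v)=\int\frac1n\sum_{i=1}^n\mathbb E\big|v(tx_i+(1-t)X_0,t)-(x_i-X_0)\big|^2\,\omega(dt).$$
This is the objective of stochastic gradient training with fresh noise at each step. The empirical and population excess losses are
$$\widehat{\mathcal E}(v)=\widehat{\mathcal L}(v)-\widehat{\mathcal L}(v_\star),\qquad \mathcal E(v)=\int\|v(\cdot,t)-v_\star(\cdot,t)\|^2_{L^2(P_t)}\,\omega(dt).$$
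A field that overfits has $\widehat{\mathcal E}(v)<0$.

**Time Weighting.** We mainly use
$$\omega_\kappa(dt)=\kappa(1-t)^{\kappa-1}dt,\qquad \kappa>0.$$
The usual flow-matching loss has $\kappa=1$. Near $t=1$, noise prediction with uniform diffusion time (Ho et al., 2020) corresponds to $\kappa=2$. Predicting $X_1$ with uniform $t$ corresponds to $\kappa=3$. The weighting is known to matter in practice (Kingma and Gao, 2023; Esser et al., 2024).

**Stochastic Sampling.** For a measurable field $v$, let $\widehat P(v)$ be the law of $Y_1$, where
$$dY_t=\big((1+t)[v(Y_t,t)]-Y_t\big)dt+\sqrt{2(1-t)}\,dB_t,\qquad Y_0\sim\mathcal N(0,I_D).\tag{2}$$
This equation has a unique weak solution on $[0,1)$, which extends continuously to $t=1$.

If $[v]$ is replaced by $v_Q$, then $Y_t\sim Q_t$. Indeed, by (1) the density $Q_t$ solves the Fokker–Planck equation, and the drift is Lipschitz in space on $[0,b]$ for each $b<1$. Apart from the clipping, (2) is one of the samplers of Albergo et al. (2025) and Ma et al. (2024).

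**Model Size.** The entropy $S\in[0,\infty]$ of a class $\mathcal V$ of measurable fields is the logarithm of its $1/n$-covering number for the pseudometric
$$\sup_{|x|\le R,\ t<1}\big|[v(x,t)]-[v'(x,t)]\big|.$$
We set $S_n=1\vee(S\wedge n)$.

### 2.3 Intrinsic Data Dimension

Let $\mathscr N_\epsilon(P,\tau)$ be the least number of balls of radius $\epsilon$ that cover a set of mass at least $1-\tau$. The upper Wasserstein dimension of Weed and Bach (2019) is
$$d_p^*(P)=\inf\Big\{s>2p:\ \limsup_{\epsilon\downarrow0}\frac{\log\mathscr N_\epsilon(P,\epsilon^{sp/(s-2p)})}{\log(1/\epsilon)}\le s\Big\}.$$
Our analysis depends on $P$ through the nonincreasing function
$$\psi_n(\epsilon)=\inf_{0\le\tau\le1}\Big\{\frac{\mathscr N_\epsilon(P,\tau)}n+\tau\Big\}\le1.$$

## 3 A Proof of Concept Example

The true field generates $P$, and the unconstrained minimizer $v_{P_n}$ generates $P_n$. On regular $d$-dimensional data with $d>2$, both therefore have $\mathbb W_1$ error at most of order $n^{-1/d}$. One might expect the same of every field whose training loss lies between theirs. For the usual loss this is false.

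**Proposition 1.** *Let $\omega=\omega_\kappa$ and $d>0$. Suppose that $P$ is a law on $[0,1]^D$ with $P(B(x,r))\lesssim r^d$ for all $x$ and $r$. For every sample there is a law $Q$, supported on the sample, such that*
$$\widehat{\mathcal L}(v_Q)<\widehat{\mathcal L}(v_\star)\qquad\text{and}\qquad \mathbb W_1(Q,P)\gtrsim n^{-\kappa/(2d)}.$$

Memorizing the sample at noise levels below $n^{-1/d}$ lowers the loss by about $n^{-\kappa/d}$. Tilting the weights of the sample by a relative amount $\eta$ raises the loss by only $\eta^2$, while it moves the mean by about $\eta$. When $\kappa=1$, the gain from memorization thus offsets a bias of order $n^{-1/(2d)}$. The proof is in Appendix B.2.

## 4 Theoretical Analyses

### 4.1 Main Result and Inference

**Assumption 1.** The points $x_1,\dots,x_n$ are i.i.d. with law $P$, and $P([0,1]^D)=1$.

**Assumption 2.** For some $d>0$ and $A\ge1$, we have $\mathscr N_\epsilon(P,0)\le A\epsilon^{-d}$ for all $\epsilon\in(0,1]$.

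Write
$$\bar\kappa=2p\vee\kappa,\qquad r_\kappa=\big(S_n^{(1-\kappa/d)_+}/n\big)^{1/\bar\kappa}.$$

**Theorem 2 (Main Theorem).** *Let Assumptions 1 and 2 hold, and let $p\ge1$ and $\omega=\omega_\kappa$. Let $\mathcal V$ be any fixed class of measurable fields, with entropy $S\le\infty$. With probability at least $1-\xi$, every $v\in\mathcal V$ satisfies*
$$\mathbb W_p(\widehat P(v),P)\le CR\log n\,\Big(\widehat{\mathcal E}(v)_++\frac{R^2}{n}\Big(AS_n^{(1-\kappa/d)_+}\log n+\log\frac1\xi\Big)\Big)^{1/\bar\kappa},\tag{3}$$
*where $C$ depends only on $p,\kappa,d$. In particular,*
$$\mathbb W_p(\widehat P(v),P)\precsim\widehat{\mathcal E}(v)_+^{1/\bar\kappa}+r_\kappa.$$
*If the fields in $\mathcal V$ are bounded by $R$ and $v$ minimizes $\widehat{\mathcal L}$ over $\mathcal V$ up to $\epsilon_{\rm opt}$, then $\widehat{\mathcal E}(v)_+$ may be replaced by $\inf_{\mathcal V}\mathcal E+\epsilon_{\rm opt}$.*

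**Inference without Capacity Control.** The class may consist of all measurable fields.

**Corollary 3.** *Let Assumption 1 hold and let $\kappa=2p$. Suppose either that Assumption 2 holds with $d\ge2p$, or that $d>d^*_{2p}(P)$. With probability at least $1-\xi$, every measurable field $v$ satisfies*
$$\mathbb W_p(\widehat P(v),P)\precsim\widehat{\mathcal E}(v)_+^{1/(2p)}+n^{-1/d}.$$
*In the second case the constant may depend on $P$.*

The event in the corollary depends only on the sample. It therefore covers every checkpoint of every training algorithm, for any architecture. A checkpoint attains the intrinsic rate as soon as its training loss is at most $\widehat{\mathcal L}(v_\star)+n^{-2p/d}$.

**Choice of the Time Weighting.** Theorem 2 is sharp in each exponent.

**Theorem 4.** *Let $d\le D$ be a positive integer, $p\ge1$ and $\kappa>0$. There are constants $c,C>0$ such that the following hold whenever $C\log n\le S\le\infty$. In both parts, $\mathcal Q$ is a finite family of at most $e^S$ laws on $[0,1]^d\times\{0\}^{D-d}$.*

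*(a) For some $\mathcal Q$, every estimator $\widetilde P$ satisfies $\max_{P\in\mathcal Q}\mathbb E\,\mathbb W_p(\widetilde P,P)\ge c\,r_{2p}$.*

*(b) For some $\mathcal Q$ and some $P\in\mathcal Q$, the following holds with probability at least $c$. Every minimizer $v_{\widehat Q}$ of the $\omega_\kappa$-weighted training loss over $\{v_Q:Q\in\mathcal Q\}$ satisfies*
$$\mathbb W_p(\widehat Q,P)\ge c\,r_\kappa/\sqrt{\log n}.$$
*For fixed $\xi$ and large $n$, the same bound holds with $\widehat P(v_{\widehat Q})$ in place of $\widehat Q$.*

The class in (b) contains the true field and consists of exact velocity fields. The deterministic flow of $v_{\widehat Q}$ generates $\widehat Q$ itself, so the error is caused by the loss and not by the sampler.

Suppose that $d>2p$ and $S=n^a$ with $0<a\le1$. Up to logarithms, the worst-case error of empirical risk minimization over classes containing $v_\star$ is then $n^{-\rho}$, with $\rho$ as follows.

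| Weighting | $\kappa\le2p$ | $2p\le\kappa\le d$ | $\kappa\ge d$ |
|---|---|---|---|
| $\rho$ | $\dfrac{1-a}{2p}+\dfrac{a\kappa}{2pd}$ | $\dfrac{1-a}{\kappa}+\dfrac ad$ | $\dfrac1\kappa$ |

For $a<1$, the unique best weighting is $\kappa=2p$, and by (a) it is minimax optimal. For $S\ge n$, the rate $n^{-1/d}$ is guaranteed exactly when $2p\le\kappa\le d$.

**Inference for Smooth Densities.** When the density is bounded below, the weighting $\kappa=2$ controls $\mathbb W_2$ as well as $\mathbb W_1$.

**Assumption 3.** $P$ is the law of $b+\Phi U$, where $b\in\mathbb R^D$, $\Phi^\top\Phi=I_d$ and $d\ge2$. The vector $U$ has an $s$-Hölder density $f\ge c_0>0$ on $[0,1]^d$, for some $s>0$.

Here $b,\Phi,f$ are unknown, and $d=D$ is allowed. Constants may depend on $s$, $c_0$ and the Hölder norm of $f$.

**Theorem 5.** *Let Assumptions 1 and 3 hold, with $\kappa=2$ and $\xi=1/n$, and let $C_0$ be a large enough constant. Let $\mathcal V$ consist of the fields $[v]$, where $v$ is a ReLU network in $(x,t)$ with at most $W$ nonzero parameters, depth at most $\log^{C_0}n$, and parameters bounded by $n^{C_0}$. Let $\hat v$ minimize $\widehat{\mathcal L}$ over $\mathcal V$ up to $1/n$. For each $W\ge1$, with probability at least $1-1/n$,*
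$$\mathbb W_2(\widehat P(\hat v),P)\precsim W^{-(s+1)/d}+\frac{(W\wedge n)^{1/2-1/d}}{\sqrt n}.$$

Taking $W\asymp n^{d/(2s+d)}$ gives $n^{-(s+1)/(2s+d)}$, the minimax rate (Niles-Weed and Berthet, 2022). With the usual statistical term $\sqrt{W/n}$, the same argument would give only $n^{-(s+1)/(2s+d+2)}$. However large $W$ becomes, the bound stays of order at most $n^{-1/d}$.

**Comparison with Existing Bounds.** Corollary 3 extends the rate of Chakraborty et al. (2026) from one near-memorizing estimator to a whole sublevel set of the loss. Its second case uses $d^*_{2p}$ where they use $d^*_p$. Their exponent is recovered for near-minimizers by applying Lemma 7 below with $P_n$ as the target. For $\kappa=2p$ this gives
$$\mathbb W_p(\widehat P(v),P)\precsim \mathbb W_p(P_n,P)+\big(\widehat{\mathcal L}(v)-\widehat{\mathcal L}(v_{P_n})+1/n\big)^{1/(2p)}.$$

The minimax rate in Theorem 5 is itself known for flow matching. Fukumizu et al. (2025) obtain it up to an arbitrarily small loss in the exponent, using a division of time. The preprint arXiv:2612.24225 obtains it for Hölder densities on the cube, under a one-sided Lipschitz constraint on the learned field. Both use deterministic sampling. Theorem 5 constrains only the size of the network, at the price of stochastic sampling.

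A related gain over $\sqrt{S/n}$ underlies the minimax rates of Stéphanovitch et al. (2024) for Wasserstein GANs. To our knowledge, the dependence on $(S,\kappa)$ in Theorems 2 and 4 is new.

**Choice of Discretization.** Theorem 2 and Corollary 3 remain valid when both the loss and the sampler use a grid of step $n^{-1-8/\kappa}$, with constants that may also depend on $D$. See Remark 1.

### 4.2 Proof Sketch

**Generalization Error.** The central estimate allows an arbitrary weighting and makes no dimension assumption.

**Lemma 6.** *Let Assumption 1 hold, let $\omega$ be any probability measure on $[0,1)$, and put*
$$\Gamma=\int\min\Big\{\frac Sn,\ \psi_n(1-t)\Big\}\,\omega(dt),\qquad \Delta=CR^2\Big(\Gamma+\frac{\log(e/\xi)}n\Big),$$
*where $C$ is a large enough absolute constant. With probability at least $1-\xi$, every $v\in\mathcal V$ satisfies*
$$\mathcal E([v])\le4\,\widehat{\mathcal E}(v)+\Delta,\qquad \widehat{\mathcal E}([v])\le3\,\mathcal E([v])+\Delta.$$

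At large noise we control all bounded fields at once. This uses the $\chi^2$ computation for smoothed empirical measures of Goldfeld et al. (2020), together with localization (Bartlett et al., 2005). At small noise we use the entropy of $\mathcal V$, and the small weight of those times reduces its cost. Time is split only in the proof.

**Sampling Error.** The next two lemmas are deterministic. Both build on the multiscale comparison of samplers due to Oko et al. (2023).

**Lemma 7.** *For $\omega=\omega_\kappa$, any law $P$ on $[0,1]^D$ and any measurable $v$,*
$$\mathbb W_p(\widehat P(v),P)\le C_{p,\kappa}R\big(\mathcal E([v])^{1/\bar\kappa}\log n+n^{-1/p}\big).$$

**Lemma 8.** *For $\omega=\omega_2$, any law $P$ on $[0,1]^D$ satisfying Assumption 3, and any measurable $v$,*
$$\mathbb W_2^2(\widehat P(v),P)\precsim\mathcal E([v])+1/n.$$

**Approximation Error.** For $\kappa=2$, one approximation of $P$ serves all noise levels.

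**Lemma 9.** *In the setting of Theorem 5, there are constants $m_0$ and $C$ with the following property. If $m\ge m_0$ is an integer, $m^d\le n$ and $W\ge m^d\log^Cn$, then $\inf_{\mathcal V}\mathcal E\precsim m^{-2(s+1)}+1/n$.*

## 5 Conclusion and Discussions

We have determined, up to logarithmic factors, how the worst-case error of flow matching depends on model size, intrinsic dimension and time weighting. With the right weighting, overfitting costs at most the intrinsic rate $n^{-1/d}$, and one network suffices for the faster rates available under smoothness.

The results have four main limitations.

- The upper bounds concern a clipped stochastic sampler. A small loss does not in general ensure accurate sampling (Zhou, 2026). Lemma 6 does not involve the sampler, so it can be combined with stability estimates for the ODE when these are available.
- The loss averages over the noise. An unrestricted model can interpolate any fixed finite set of noise draws, so Corollary 3 does not extend to that objective.
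- Theorem 4(b) is a worst case over classes. A particular architecture may do better under the uniform weighting.
- Theorem 5 treats flat supports. Curved manifolds would need analogues of Lemmas 8 and 9.

# Appendices

## A Omitted Proofs from Section 4.2

Both $|V|$ and $|X_t|$ are at most $\sqrt D+|X_0|$. Moreover $\mathbb P(|X_0|>\sqrt D+u)\le e^{-u^2/2}$ for $u\ge0$. Hence
$$\mathbb P(\sqrt D+|X_0|>R)\le(\xi/n)^2,\qquad \mathbb E\big(|V-[V]|^2\mid X_1\big)\le2(\xi/n)^2.\tag{4}$$
Since $z\mapsto|z-[z]|^2$ is convex, Jensen's inequality gives, for every $Q$ and $t$,
$$\|v_Q(\cdot,t)-[v_Q(\cdot,t)]\|^2_{L^2(Q_t)}\le2/n^2.\tag{5}$$

### A.1 Generalization Error (Proof of Lemma 6)

Let $\bar v(x,t)=\mathbb E([V]\mid X_t=x)$ under $P$. For a measurable field $u$ with $|u|\le R$, put $g=u-\bar v$ and
$$\ell_{u,t}(y)=\mathbb E\big(|u(X_t,t)-[V]|^2-|\bar v(X_t,t)-[V]|^2\ \big|\ X_1=y\big).$$
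The integrand is bounded in absolute value by $4R^2$ and by $4R|g(X_t,t)|$. Therefore
$$|\ell_{u,t}|\le4R^2,\qquad P\ell_{u,t}=\|g(\cdot,t)\|^2_{L^2(P_t)},\qquad P\ell_{u,t}^2\le16R^2P\ell_{u,t}.\tag{6}$$

Suprema over $u$ are taken over a countable set that contains $\bar v$ and is dense in $L^1(\mathcal N(0,I_D)\otimes\omega)$. By dominated convergence, the time-integrated bounds below extend to all $u$.

*Step 1: one time, all fields.* We show that
$$\mathbb E\sup_u\Big\{|(P_n-P)\ell_{u,t}|-\tfrac18P\ell_{u,t}\Big\}\le CR^2\psi_n(1-t).\tag{7}$$

Fix $\tau$. Take a set $G$ with $P(G)\ge1-\tau$, partitioned into at most $N=\mathscr N_{1-t}(P,\tau)$ cells of diameter at most $2(1-t)$. Let $\phi_y$ be the density of $\mathcal N(ty,(1-t)^2I_D)$. For $y,y'$ in the same cell,
$$\int\phi_y^2/\phi_{y'}\,dx=\exp\big(t^2|y-y'|^2/(1-t)^2\big)\le e^4.$$
For a cell $F$ of positive mass, Jensen's inequality gives $1/P_t(x)\le P(F)^{-2}\int_F\phi_{y'}(x)^{-1}P(dy')$. Summing over the cells,
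$$\int_G\int\frac{\phi_y(x)^2}{P_t(x)}\,dx\,P(dy)\le e^4N.\tag{8}$$

Put $\zeta(x,y)=[(y-x)/(1-t)]-\bar v(x,t)$, so that $|\zeta|\le2R$. Since $V=(X_1-X_t)/(1-t)$,
$$\ell_{u,t}(y)=\int\big(|g(x,t)|^2-2\langle g(x,t),\zeta(x,y)\rangle\big)\phi_y(x)\,dx.$$
Define
$$\alpha(x)=\int_G\phi_y(x)\,(P_n-P)(dy),\qquad \beta(x)=\int_G\zeta(x,y)\phi_y(x)\,(P_n-P)(dy),$$
and $\Lambda^2=\int(2R|\alpha|+2|\beta|)^2/P_t\,dx$. None of these depends on $u$. By $|g|\le2R$ and Cauchy–Schwarz,
$$|(P_n-P)(\ell_{u,t}\mathbf 1_G)|\le\Lambda\sqrt{P\ell_{u,t}}\le\tfrac18P\ell_{u,t}+2\Lambda^2.$$
Independence and (8) give $\mathbb E\Lambda^2\le40e^4R^2N/n$.

The contribution of $G^c$ is at most $4R^2(P_n+P)(G^c)$, whose mean is at most $8R^2\tau$. Optimizing over $\tau$ proves (7).

*Step 2: large noise.* Let $T=\{t:\psi_n(1-t)\le S/n\}$. Put
$$\ell'_u=\int_T\ell_{u,t}\,\omega(dt),\qquad \Gamma'=\int_T\psi_n(1-t)\,\omega(dt),\qquad \lambda=\log(6/\xi).$$
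For $r>0$, consider
$$Z=\sup_u\frac r{r+P\ell'_u}\,|(P_n-P)\ell'_u|.$$
Integrating (7) over $T$ gives $\mathbb EZ\le r/8+CR^2\Gamma'$. By (6), the rescaled functions are bounded by $4R^2$ and have second moment at most $4R^2r$. By Fact 1, with probability at least $1-\xi/6$,
$$Z\le r/4+C\big(R^2\Gamma'+R\sqrt{r\lambda/n}+R^2\lambda/n\big).$$
Take $r=C'R^2(\Gamma'+\lambda/n)$ with $C'$ large. Then $Z\le r/2$, so that
$$|(P_n-P)\ell'_u|\le\tfrac12P\ell'_u+\tfrac r2\qquad\text{for all }u.\tag{9}$$

*Step 3: small noise.* Let $a=\omega(T^c)$ and $\ell''_u=\int_{T^c}\ell_{u,t}\,\omega(dt)$. If $S\ge n$, then $T^c$ is empty and this step is not needed. By (6) and Cauchy–Schwarz,
$$|\ell''_u|\le4R^2a,\qquad P(\ell_u'')^2\le16R^2a\,P\ell''_u.$$
Apply Bernstein's inequality to $u=[v]$ for each $v$ in a minimal $1/n$-net of $\mathcal V$. By (4), replacing $v$ by its neighbor in the net changes $\ell''_{[v]}$ uniformly by at most $CR^2/n$. Hence, with probability at least $1-\xi/3$,
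$$|(P_n-P)\ell''_{[v]}|\le\tfrac12P\ell''_{[v]}+CR^2\,\frac{aS+\lambda}n\qquad\text{for all }v\in\mathcal V.$$
Let $\ell_v=\ell'_{[v]}+\ell''_{[v]}$. Since $\Gamma=\Gamma'+aS/n$, adding (9) yields
$$|(P_n-P)\ell_v|\le\tfrac12P\ell_v+CR^2(\Gamma+\lambda/n).\tag{10}$$

*Step 4: removing the clipping of $V$.* Let $\overline{\mathcal L}$ be the training loss with target $[V]$ in place of $V$. Then $P_n\ell_v=\overline{\mathcal L}([v])-\overline{\mathcal L}(\bar v)$. The projection is a contraction, so $\overline{\mathcal L}([v])\le\widehat{\mathcal L}(v)$. By (4), also $\widehat{\mathcal L}([v])\le\overline{\mathcal L}([v])+CR/n$.

Conditional expectation is an orthogonal projection, so
$$\mathbb E\big|\widehat{\mathcal L}(v_\star)-\overline{\mathcal L}(\bar v)\big|\le2\|V\|_2\,\|V-[V]\|_2\le2R\xi/n.$$
By Markov's inequality this difference is at most $6R/n$ with probability at least $1-\xi/3$. On that event,
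$$\widehat{\mathcal E}([v])-CR/n\le P_n\ell_v\le\widehat{\mathcal E}(v)+CR/n.$$

Finally, $\|\bar v(\cdot,t)-v_\star(\cdot,t)\|^2_{L^2(P_t)}\le2/n^2$ by (4). Thus each of $P\ell_v$ and $\mathcal E([v])$ is at most twice the other plus $4/n^2$. Both claims now follow from (10). ∎

### A.2 Sampling Error (Proof of Lemma 7)

Put $\sigma_k=2^{-k}$ and $t_k=1-\sigma_k$. Let $\mathbb Q_k$ be the path law of (2) when $v_\star$ is used in place of $[v]$ until time $t_k$. Let $\nu_k$ be the law of $Y_1$ under $\mathbb Q_k$. Then $\nu_0=\widehat P(v)$, and under $\mathbb Q_k$ we have $Y_t\sim P_t$ for $t\le t_k$.

For $i<j$, the drifts of $\mathbb Q_i$ and $\mathbb Q_j$ differ only on $[t_i,t_j]$. Fact 2 gives
$$\mathrm{KL}(\mathbb Q_j\|\mathbb Q_i)=\int_{t_i}^{t_j}\frac{(1+t)^2}{4(1-t)}\,\|[v]-v_\star\|^2_{L^2(P_t)}\,dt\le\frac{\mathcal E([v])}{\kappa\,\sigma_j^{\kappa}}.\tag{11}$$

If $u_t$ denotes the velocity in use at time $t$, then
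$$Y_1=e^{-\sigma_k}Y_{t_k}+\int_{t_k}^1e^{t-1}(1+t)u_t\,dt+\int_{t_k}^1e^{t-1}\sqrt{2(1-t)}\,dB_t.$$
For $q\ge1$, we have $\|u_t\|_q\le R\vee\|V\|_q$ by Jensen's inequality, and $\|X_0\|_q\le\sqrt{D+q}$. The last integral is Gaussian with covariance at most $\sigma_k^2I_D$.

Under $\mathbb Q_j$ with $j\ge k$, we may also enlarge the space so that $Y_{t_k}=t_kX_1+\sigma_kX_0$ with $X_1\sim P$. Then
$$\|Y_1-Y_{t_k}\|_q+\|X_1-Y_{t_k}\|_q\le C\sigma_k(R+\sqrt q).\tag{12}$$

Couple $\mathbb Q_k$ and $\mathbb Q_{k+1}$ by using the same $Y_{t_k}$, followed by a maximal coupling of the conditional laws of the endpoints $Y_1,Y_1'$. Put $\theta_k=\mathbb P(Y_1\ne Y_1')$. By Pinsker's inequality and (11),
$$\theta_k^{1/p}\le\big(1\wedge\mathrm{KL}(\mathbb Q_{k+1}\|\mathbb Q_k)\big)^{1/(2p)}\le C\sigma_k^{-1}\mathcal E([v])^{1/\bar\kappa},$$
where we used both $\bar\kappa\ge2p$ and $\bar\kappa\ge\kappa$.

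Hölder's inequality with $q=2p\log n$, together with (12), now gives
$$\mathbb W_p(\nu_k,\nu_{k+1})\le\|Y_1-Y_1'\|_q\,(\theta_k\vee n^{-1})^{1/p-1/q}\le CR\big(\mathcal E([v])^{1/\bar\kappa}+\sigma_kn^{-1/p}\big).$$
Sum over $k<J=\lceil\log_2n\rceil$. By (12), the remaining term satisfies $\mathbb W_p(\nu_J,P)\le CR/n$. ∎

**Remark 1 (Discretization).** Let $\underline t$ be $t$ rounded down to a grid of step $h$. Train with the image of $\omega_\kappa$ under $t\mapsto\underline t$, and use $[v(Y_{\underline t},\underline t)]$ in (2). Lemma 6 applies to this weighting, and $\Gamma$ does not increase because $\psi_n$ is nonincreasing.

The proof above permits path-dependent drifts. It goes through with $\mathcal E([v])$ replaced by twice the excess loss on the grid, plus
$$2\int\mathbb E|v_\star(Y_t,t)-v_\star(Y_{\underline t},\underline t)|^2\,\omega_\kappa(dt),$$
where $Y$ is driven by $v_\star$. Times $t>1-\delta$ contribute $\mathcal O(\delta^\kappa)$ to this integral.

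For $t\le1-\delta$, differentiating $v_\star=(\mathbb E(X_1\mid X_t=x)-x)/(1-t)$ gives $\|\nabla v_\star\|\lesssim\delta^{-3}$ and $|\partial_tv_\star|\lesssim\delta^{-4}(1+|x|)$. Since $\mathbb E|Y_t-Y_{\underline t}|^2\lesssim h$, these times contribute $\mathcal O(h\delta^{-8})$. The total is $\mathcal O(1/n)$ for $\delta=n^{-1/\kappa}$ and $h=n^{-1-8/\kappa}$.

### A.3 Sampling Error for Densities Bounded Below (Proof of Lemma 8)

Keep the notation of A.2 and put $\epsilon^2=\mathcal E([v])+1/n$. By (12) we may assume $\epsilon\le1$. Choose $J\lesssim\log n$ with $\sigma_J\le\epsilon<2\sigma_J$. By (11),
$$H(\mathbb Q_i,\mathbb Q_j)\le\epsilon/\sigma_j\qquad(i<j).$$

For two laws $\mu,\nu$ at Hellinger distance $H$, factoring $\nu-\mu$ as a difference of squares gives
$$(\nu-\mu)g\le H^2\sup g_++2H\|g\|_{L^2(\mu)},\tag{13}$$
$$(\nu-\mu)g\le H\big(\|g\|_{L^2(\mu)}+\|g\|_{L^2(\nu)}\big).\tag{14}$$
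Next apply (12) with $q=4\log n$. Under $\mathbb Q_j$ with $j\ge k$, it shows that
$$|Y_1-X_1|\vee|Y_{t_k}-X_1|\le C_1R\sigma_k\quad\text{with probability at least }1-2n^{-4}.\tag{15}$$
We write $X_1=b+\Phi U$ for the point appearing here.

*Step 1: distance to the support.* Let $\mathcal M=b+\Phi[0,1]^d$. Apply (13) to an indicator, with $\mu=\mathbb Q_j$ and $\nu=\mathbb Q_0$. By (15),
$$\mathbb Q_0\big(\operatorname{dist}(Y_1,\mathcal M)>C_1R\sigma_j\big)\lesssim\epsilon^2/\sigma_j^2\qquad(1\le j\le J).$$
Distances above $C_1R$ contribute $\mathcal O(R^2/n^2)$ to the second moment, by (12) and (15) with $k=0$. Summing over dyadic ranges gives $\mathbb E_{\mathbb Q_0}\operatorname{dist}(Y_1,\mathcal M)^2\precsim\epsilon^2$.

Let $b+\Phi\pi(y)$ be the nearest point of $\mathcal M$ to $y$. The map $\pi$ is 1-Lipschitz. It remains to bound the distance between $\nu=\pi_\sharp\nu_0$ and $\mu=\operatorname{Law}(U)$.

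*Step 2: a dual potential.* Symmetrize $\mu$ and $\nu$ over all coordinate sign changes, obtaining measures on the torus $\mathbb R^d/2\mathbb Z^d$. Let $w$ be their Wasserstein-2 distance. Folding the torus onto $[0,1]^d$ is 1-Lipschitz, so $\mathbb W_2(\mu,\nu)\le w$.

Take the potential of Fact 3 and average it over sign changes. The result $\Psi$ is periodic, even in each coordinate, and $\sqrt d$-Lipschitz. The function $\Psi+|\cdot|^2/2$ is convex, and since $f\ge c_0$,
$$\frac{w^2}2\le(\nu-\mu)\Psi,\qquad\int_{[0,1]^d}|\nabla\Psi|^2\lesssim w^2.\tag{16}$$

Fix a smooth even probability density supported in the unit ball. Let $\Psi_j$ be the mollification of $\Psi$ by this density at scale $\sigma_j$. Put $g_0=\Psi_0$ and $g_j=\Psi_j-\Psi_{j-1}$ for $j\ge1$. Even mollifications of a convex function increase with the scale. Hence
$$g_j\le2\sigma_j^2\quad(j\ge1),\qquad\Psi-\Psi_J\le\sigma_J^2.\tag{17}$$
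Also $|\nabla g_j|\lesssim1$ for all $j$, and $|g_j|\lesssim\sigma_j$ for $j\ge1$.

Define
$$G_j(u)^2=\sigma_j^{-d}\int_{B(u,(C_1R+2)\sigma_j)}|\nabla\Psi|^2.$$
On $B(u,C_1R\sigma_j)$, Cauchy–Schwarz gives $|\nabla g_j|\lesssim G_j(u)$. For $j\ge1$ the kernel defining $g_j$ has mean zero, so the Poincaré inequality also gives $|g_j|\lesssim\sigma_jG_j(u)$ on that ball. By Fubini's theorem, periodicity and the boundedness of $f$,
$$\|G_j(U)\|_2\lesssim R^{d/2}w.$$

*Step 3: one scale.* Regard $g_j(\pi Y_1)$ as a function of the path. Then $(\nu-\mu)g_j$ equals
$$(\mathbb Q_0-\mathbb Q_j)g_j(\pi Y_1)+\sum_{k=j}^{J-1}(\mathbb Q_k-\mathbb Q_{k+1})g_j(\pi Y_1)+\big(\mathbb Q_J\,g_j(\pi Y_1)-\mu g_j\big).$$
We show that each summand is at most $\epsilon(w+\epsilon)$, up to the factors hidden by $\precsim$.

The first term vanishes for $j=0$. For $j\ge1$, (15) gives $\|g_j(\pi Y_1)\|_{L^2(\mathbb Q_j)}\precsim\sigma_j(w+1/n)$. The bound follows from (13) and (17).

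In the $k$-th middle term we may subtract $g_j(\pi Y_{t_k})$, which has the same law under $\mathbb Q_k$ and $\mathbb Q_{k+1}$. On the event in (15), since $\sigma_k\le\sigma_j$,
$$|g_j(\pi Y_1)-g_j(\pi Y_{t_k})|\lesssim R\sigma_kG_j(U).$$
Off that event, use $|\nabla g_j|\lesssim1$ and (12) with $q=4$. Under either law, this difference thus has $L^2$ norm $\precsim\sigma_k(w+1/n)$. The bound follows from (14).

The last term equals $\mathbb E_{\mathbb Q_J}\big(g_j(\pi Y_1)-g_j(U)\big)$. The same estimate shows that it is $\precsim\sigma_J(w+1/n)$, and $\sigma_J\le\epsilon$.

*Step 4: summation.* By (16), $\|\Psi-\Psi_J\|_{L^2(\mu)}\lesssim\sigma_Jw$. Together with (17), this gives
$$(\nu-\mu)(\Psi-\Psi_J)\le\sigma_J^2+C\sigma_Jw.$$
Adding the $\mathcal O((J+1)^2)$ terms of Step 3 and using (16), we obtain $w^2\precsim\epsilon(w+\epsilon)$. Hence $w\precsim\epsilon$. ∎

### A.4 Approximation Result (Proof of Lemma 9)

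*Step 1: a piecewise polynomial law.* Divide $[0,1]^d$ into cubes of side $h=1/m$. On each cube, replace $f$ by its Taylor polynomial of degree $\lceil s\rceil-1$, and add a constant to restore the mass of the cube. The resulting function $\tilde f$ satisfies $|\tilde f-f|\lesssim h^s$. For $m\ge m_0$ it is therefore a density bounded below by $c_0/2$.

Let $Q$ be the image of this density under $u\mapsto b+\Phi u$. Then $\mathrm{KL}(P\|Q)\lesssim1$, and Fact 4 on each cube gives $\mathbb W_2(P,Q)\lesssim h^{s+1}$. By data processing and joint convexity of relative entropy,
$$\mathrm{KL}(P_t\|Q_t)\le\min\Big\{\mathrm{KL}(P\|Q),\ \frac{t^2\,\mathbb W_2^2(P,Q)}{2(1-t)^2}\Big\}.$$
Use the upper bound of Lemma 10(a), splitting the integral at $1-t=h^{s+1}$. This gives
$$\mathcal E(v_Q)\lesssim h^{2s+2}\log(1/h).\tag{18}$$

*Step 2: a formula for $v_Q$.* Put $y=\Phi^\top(x-tb)$ and
$$(N_0,N_1)=\int(1,u)\,\tilde f(u)\,e^{-|y-tu|^2/(2(1-t)^2)}du.$$
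Then $v_Q(x,t)=(b+\Phi N_1/N_0-x)/(1-t)$.

Call $(x,t)$ *good* if $1/n\le t\le1-1/n$ and $x=t(b+\Phi u_0)+(1-t)z$ for some $u_0\in[0,1]^d$ and $|z|\le R$. At a good point, integrating over $|u-u_0|\le1-t$ shows that
$$N_0\gtrsim(1-t)^de^{-(R+1)^2/2}\ge n^{-C}.$$

Each coordinate of $(N_0,N_1)$ is a linear combination of $\mathcal O(m^d)$ products of $d$ one-dimensional integrals. These have the form
$$\int_a^{a'}u^je^{-(y_i-tu)^2/(2(1-t)^2)}du=\frac{1-t}t\int_{(ta-y_i)/(1-t)}^{(ta'-y_i)/(1-t)}\Big(\frac{y_i+(1-t)z}t\Big)^je^{-z^2/2}dz,$$
with $j\le\lceil s\rceil$.

So at good points, $v_Q$ is computed by a circuit of bounded depth and size $\mathcal O(m^d)$, all of whose values are at most $n^C$. Its gates are linear combinations, products, reciprocals of numbers in $[n^{-C},n^C]$, and the functions $F_j(z)=\int_0^zr^je^{-r^2/2}dr$. Each gate is $n^{\mathcal O(1)}$-Lipschitz on a neighborhood of its range of inputs. It therefore suffices to implement each gate to accuracy $n^{-C'}$, with $C'$ a large constant.

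*Step 3: ReLU implementation.* Products are covered by Fact 5.

For a reciprocal, put $r=1-z/n^C$ and truncate $1/z=n^{-C}\prod_{i\ge0}(1+r^{2^i})$ after $\mathcal O(\log n)$ factors. For $F_j$, clip $z$ to an interval $|z|\lesssim\sqrt{\log n}$ and keep $\mathcal O(\log n)$ terms of the power series. Both procedures use $\mathcal O(\log n)$ products of numbers bounded by $n^{\mathcal O(1)}$. Computing these products to accuracy $e^{-C''\log^2n}$ is enough.

We obtain a ReLU network $v_0$ with at most $m^d\log^Cn$ nonzero parameters, depth at most $\log^Cn$, and parameters bounded by $n^C$. It satisfies $|v_0-v_Q|\le1/n$ at good points.

For $t\sim\omega_2$, the point $(X_t,t)$ fails to be good with probability $\mathcal O(1/n)$. At good points, $|[v_0]-[v_\star]|\le|v_Q-v_\star|+1/n$. Elsewhere this difference is at most $2R$. The lemma follows from (5) and (18). ∎

## B Proofs of the Main Results

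### B.1 Proofs of Theorem 2, Corollary 3 and Theorem 5

**Proof of Theorem 2.** Assumption 2 gives $\psi_n(\sigma)\le1\wedge(A\sigma^{-d}/n)$. Split the integral defining $\Gamma$ at $1-t=h:=S_n^{-1/d}$. Then
$$n\Gamma\le S_nh^\kappa+A\kappa\int_h^1\sigma^{\kappa-d-1}d\sigma\le C_{\kappa,d}\,A\,S_n^{(1-\kappa/d)_+}\log n.$$
Inserting the first inequality of Lemma 6 into Lemma 7 proves (3).

If the fields are bounded by $R$, the second inequality of Lemma 6 shows that an approximate minimizer satisfies
$$\widehat{\mathcal E}(v)\le3\inf_{\mathcal V}\mathcal E+\Delta+\epsilon_{\rm opt}.\tag{19}$$
This proves the last claim. ∎

**Proof of Corollary 3.** The first case is Theorem 2 with $S=\infty$.

In the second case $d>d_\kappa^*(P)$. For $2\kappa<s<d$ we have $s/(s-2\kappa)\ge d/(d-\kappa)$. The definition of $d^*_\kappa$ therefore gives
$$\mathscr N_\epsilon\big(P,\epsilon^{d\kappa/(d-\kappa)}\big)\le\epsilon^{-d}\quad\text{for all small }\epsilon.$$
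Put $\epsilon_n=n^{-(d-\kappa)/d^2}$ and take $n$ large. For $\sigma\le\epsilon_n$ we obtain
$$\psi_n(\sigma)\le\big(1\wedge(\sigma^{-d}/n)\big)+n^{-\kappa/d}.$$
For $\sigma>\epsilon_n$, monotonicity gives $\psi_n(\sigma)\le2n^{-\kappa/d}$. Since $\kappa<d$, integration yields $\Gamma\lesssim n^{-\kappa/d}$. Now apply Lemmas 6 and 7. ∎

**Proof of Theorem 5.** Assumption 2 holds, and Fact 5 gives $S_n\precsim W\wedge n$.

If no integer $m$ satisfies the conditions of Lemma 9, then $W\precsim1$ or $n\lesssim1$. The claim then follows from $\mathbb W_2\lesssim R$, which holds by (12). Otherwise take the largest such $m$. Lemmas 6 and 9, together with (19), give
$$\mathcal E(\hat v)\precsim(W\wedge n)^{-2(s+1)/d}+(W\wedge n)^{1-2/d}/n.$$
For $W\ge n$ the second term dominates the first. Lemma 8 completes the proof. ∎

### B.2 Proofs of Proposition 1 and Theorem 4

For laws $\mu,\nu$ on $[0,1]^D$, define
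$$\mathcal D(\mu\|\nu)=\int\|v_\mu(\cdot,t)-v_\nu(\cdot,t)\|^2_{L^2(\mu_t)}\,\omega_\kappa(dt).$$
Since $v_{P_n}$ is the regression function for the training loss,
$$\widehat{\mathcal L}(v_Q)=\widehat{\mathcal L}(v_{P_n})+\mathcal D(P_n\|Q).\tag{20}$$

**Proof of Proposition 1.** Choose $t$ so that $\sigma:=(1-t)/t=c\,n^{-1/d}$. Then $X_t/t=X_1+\sigma X_0$. Consider the event that this point lies within $4\sqrt D\sigma$ of the sample.

Under $P_n$, the event has probability at least $15/16$. Under $P$, its probability is at most $1/16+Cn\sigma^d$, which is at most $1/8$ for small $c$. Pinsker's inequality and Lemma 10(a) give $\mathcal D(P_n\|P)\gtrsim n^{-\kappa/d}$.

Some coordinate $z$ has variance $2a>0$ under $P$. If its empirical variance is below $a$, then $\mathbb W_1(P_n,P)\ge a/4$, and $Q=P_n$ works.

Otherwise, let $Q_\pm$ have density $1\pm\eta(z-P_nz)$ with respect to $P_n$, where $\eta=c'n^{-\kappa/(2d)}$. For small $c'$, Lemma 10(b) and (20) show that both $v_{Q_+}$ and $v_{Q_-}$ have smaller loss than $v_\star$. The means of $Q_+$ and $Q_-$ differ by at least $2a\eta$. So one of these laws is at distance at least $a\eta$ from $P$. ∎

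**Proof of Theorem 4(a).** We use the standard reduction to a multinomial problem (cf. Singh and Póczos, 2018). Take $M=\lfloor S_n\rfloor$ if $d>2p$, and $M=1$ otherwise. Choose $2M$ points $z_j^\pm\in[0,1]^d$ at mutual distance at least $h\gtrsim M^{-1/d}$. For $\theta\in\{\pm1\}^M$, put
$$P_\theta(z_j^\pm)=\frac{1\pm\eta\theta_j}{2M},\qquad\eta=\tfrac14\sqrt{M/n}.$$
If $\theta$ and $\theta'$ differ in $k$ places, then
$$\mathbb W_p(P_\theta,P_{\theta'})\ge h(\eta k/M)^{1/p}\ge h\eta^{1/p}k/M.$$
When $k=1$, also $n\,\mathrm{KL}(P_\theta\|P_{\theta'})\le3n\eta^2/M=3/16$.

Replacing an estimator by the nearest $P_\theta$ at most doubles its error. By Assouad's lemma (Tsybakov, 2009), for some $\theta$ the resulting estimate has a constant fraction of wrong signs in expectation. The risk is therefore $\gtrsim h\eta^{1/p}\gtrsim r_{2p}$. ∎

**Proof of Theorem 4(b).**

*The target.* Fix an integer $L$ with $2L>\kappa$. For an integer $m\ge1$, tile $[0,1/4]^d$ and its translate by $\frac34e_1$ with cubes of side $h=1/(4m)$. This gives $M=2m^d$ cubes $F_j$, arranged in two groups.

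If $\kappa\ge d$, take $m=1$. Otherwise take the largest $m$ for which $M\le n$ and $1+(n+1)^{2LM}\le e^S$. In both cases,
$$1\ge\gamma:=\frac{h^\kappa M}n\gtrsim\frac{(S_n/\log n)^{(1-\kappa/d)_+}}n.$$

In each cube, with center $c_j$, place the $2L$ atoms $c_j+i\tau e_1$ for $0\le i<2L$. Here $0<\tau\le h/(8L)$ is chosen below. Let $P$ be uniform on all the atoms.

*The gain from overfitting.* Choose $t$ with $(1-t)/t=c_1h$. Every atom is at distance at least $h/4$ from the boundary of its cube. So, given $\epsilon_0>0$, we can choose $c_1\le1$ such that the first $d$ coordinates of $X_t/t$ leave the cube of $X_1$ with conditional probability at most $\epsilon_0$. Put
$$Z_0=\sum_j|(P_n-P)(F_j)|,\qquad Z_1=\sum_{\text{atoms }z}|(P_n-P)(z)|,\qquad Z=\int|(P_n)_t-P_t|\,dx.$$
Then $Z_0-2\epsilon_0Z_1\le Z\le Z_1$, and Cauchy–Schwarz gives $\mathbb EZ_1^2\le2LM/n$.

The count $nP_n(F_j)$ is binomial with variance $\beta\ge n/(2M)\ge1/2$. Its fourth central moment is at most $3\beta^2+\beta\le5\beta^2$. By Hölder's inequality its mean absolute deviation is at least $\sqrt{\beta/5}$. Hence $\mathbb EZ_0\ge\sqrt{M/(10n)}$.

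Taking $\epsilon_0$ small, we get $\mathbb EZ\gtrsim\sqrt{M/n}$ and $\mathbb EZ^2\lesssim M/n$. The Paley–Zygmund inequality, Pinsker's inequality and Lemma 10(a) now give
$$\mathcal D(P_n\|P)\ge c_2\gamma\quad\text{with probability at least }c_2.\tag{21}$$
The constant $c_2$ does not depend on $\tau$.

*The class.* To each possible empirical measure $\mu$ we attach a law $\mu^\sharp$ such that
$$\mathcal D(\mu\|\mu^\sharp)<c_2\gamma,\qquad\mathbb W_p(\mu^\sharp,P)\gtrsim\gamma^{1/\bar\kappa}.\tag{22}$$

First suppose that $\kappa\le2p$. Take $\tau=h/(8L)$ and $\eta=c_3\sqrt\gamma\le1/8$. Let $a$ be the mass that $\mu$ gives to the first group. If $|a-1/2|>1/4$, set $\mu^\sharp=\mu$. Otherwise, rescale $\mu$ on the two groups so that $a$ moves a further distance $\eta$ from $1/2$.

In both cases $|d\mu^\sharp/d\mu-1|\le4\eta$. For small $c_3$, Lemma 10(b) gives the first part of (22). Any coupling with $P$ moves mass at least $\eta$ between the groups, so $\mathbb W_p(\mu^\sharp,P)\ge\eta^{1/p}/2$.

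Now suppose that $\kappa>2p$, and take $\tau=c_3\gamma^{1/\kappa}\le c_3h$. Within each cube, use Carathéodory's theorem to replace $\mu$ by a positive measure on at most $L$ of the $2L$ atoms, with the same moments of orders $0,\dots,L-1$. The resulting law $\mu^\sharp$ misses at least half of the atoms of $P$. Hence $\mathbb W_p(\mu^\sharp,P)\ge\tau/2$.

Joint convexity over the cubes and Lemma 10(c) give
$$\mathrm{KL}(\mu_t\|\mu^\sharp_t)\lesssim t^2\min\Big\{\Big(\frac\tau{1-t}\Big)^2,\Big(\frac\tau{1-t}\Big)^{2L}\Big\}.$$
Since $2<\kappa<2L$, Lemma 10(a) yields $\mathcal D(\mu\|\mu^\sharp)\lesssim\tau^\kappa$. This proves (22) for small $c_3$.

*Conclusion.* Let $\mathcal Q$ consist of $P$ and all the laws $\mu^\sharp$. It does not depend on the sample, and $|\mathcal Q|\le1+(n+1)^{2LM}\le e^S$.

On the event (21), equations (20) and (22) show that the field of $P_n^\sharp$ has smaller loss than $v_P$. Every minimizer is therefore the field of some $\mu^\sharp$. Its error is $\gtrsim\gamma^{1/\bar\kappa}\gtrsim r_\kappa/\sqrt{\log n}$.

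Finally, apply Lemma 7 with target $\widehat Q$, and use (5). This gives $\mathbb W_p(\widehat P(v_{\widehat Q}),\widehat Q)\precsim n^{-2/\bar\kappa}$, which is negligible because $r_\kappa\ge n^{-1/\bar\kappa}$. ∎

## C Supporting Results

**Lemma 10.** *Let $\mu,\nu$ be laws on $[0,1]^D$, and put $K(t)=\mathrm{KL}(\mu_t\|\nu_t)$.*

*(a) For every $t<1$,*
$$\kappa(1-t)^\kappa K(t)\le\mathcal D(\mu\|\nu)\le\kappa(\kappa+1)\int_0^1\frac{(1-r)^{\kappa-1}}{r^2}K(r)\,dr.$$

*(b) If $\nu\ll\mu$ and $|d\nu/d\mu-1|\le\eta\le1/2$, then $\mathcal D(\mu\|\nu)\le8D\eta^2$.*

*(c) Let $\alpha,\alpha'$ be laws on an interval of length $u$ whose moments agree up to order $L-1$. Then, with $\phi$ the standard normal density,*
$$\mathrm{KL}(\alpha*\phi\,\|\,\alpha'*\phi)\le C\min\{u^2,u^{2L}\}.$$

*Proof.* (a) Use (1) and integrate by parts, which the Gaussian tails justify:
$$K'(t)=\int\Big\langle v_\mu-v_\nu,\nabla\log\frac{\mu_t}{\nu_t}\Big\rangle\,d\mu_t=\frac t{1-t}\|v_\mu-v_\nu\|^2_{L^2(\mu_t)}.$$
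This is the mismatched estimation identity of Verdú (2010). It gives $\mathcal D(\mu\|\nu)=\kappa\int_0^1a(r)K'(r)\,dr$, where $a(r)=(1-r)^\kappa/r$ and $K(0)=0$.

The lower bound follows because $a\ge(1-t)^\kappa$ on $(0,t]$. For the upper bound, Tonelli's theorem gives $\int aK'=\int(-a')K$, and $-a'(r)\le(\kappa+1)(1-r)^{\kappa-1}/r^2$.

(b) Put $g=d\nu/d\mu$. Bayes' formula gives
$$v_\nu-v_\mu=\frac{\mathbb E_\mu\big((g(X_1)-1)(V-v_\mu)\mid X_t\big)}{\mathbb E_\mu(g(X_1)\mid X_t)}.$$
Its mean square is at most $4\eta^2\,\mathbb E|V|^2\le8D\eta^2$.

(c) Joint convexity gives the bound $u^2/2$. For $u\le1$ we use the moment-matching argument of Wu and Yang (2020). Translate so that $\alpha'$ has mean zero. Jensen's inequality gives $\alpha'*\phi\ge e^{-1/2}\phi$. Let $\delta_j$ be the difference of the $j$-th moments, so that $|\delta_j|\le2u^j$. Bounding relative entropy by $\chi^2$,
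$$\mathrm{KL}\le e^{1/2}\iint e^{yy'}(\alpha-\alpha')(dy)(\alpha-\alpha')(dy')=e^{1/2}\sum_{j\ge L}\frac{\delta_j^2}{j!}\le Cu^{2L}.\qquad∎$$

## D Supporting Results from the Literature

**Fact 1** (Talagrand's inequality; Bousquet, 2002). Let $\mathcal G$ be a countable class of functions with $|g|\le b$ and $Pg^2\le s^2$. Put $Z=\sup_{\mathcal G}|(P_n-P)g|$. With probability at least $1-e^{-\lambda}$,
$$Z\le2\,\mathbb EZ+C\big(s\sqrt{\lambda/n}+b\lambda/n\big).$$

**Fact 2** (Girsanov's theorem under Beneš's condition; Karatzas and Shreve, 1991, §3.5 and §5.3). Consider two SDEs on a compact time interval with the same initial law. Suppose they share a continuous, deterministic diffusion coefficient $\varsigma_t>0$, and that their drifts $a_t,a'_t$ are progressive and grow at most linearly in the supremum of the path. Each has a unique weak solution, and the path laws satisfy
$$\mathrm{KL}(\mathbb Q\|\mathbb Q')=\tfrac12\,\mathbb E_{\mathbb Q}\int|a_t-a_t'|^2\varsigma_t^{-2}\,dt.$$

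**Fact 3** (McCann, 2001). Let $\mu,\nu$ be laws on $\mathbb R^d/2\mathbb Z^d$, with $\mu$ absolutely continuous, and let $w=\mathbb W_2(\mu,\nu)$. There are periodic $\sqrt d$-Lipschitz functions $\Psi,\Psi'$ with $\Psi(x)=\sup_{y\in\mathbb R^d}\{\Psi'(y)-|x-y|^2/2\}$ such that
$$w^2/2=\nu\Psi'-\mu\Psi,\qquad \mu|\nabla\Psi|^2=w^2.$$
In particular, $\Psi\ge\Psi'$ and $\Psi+|\cdot|^2/2$ is convex.

**Fact 4** (Benamou–Brenier formula and Poincaré inequality; see Peyre, 2018). Let $f,\tilde f\ge c>0$ have equal integrals over a cube of side $h$. The quadratic cost of transporting $f$ to $\tilde f$ is at most $Ch^2c^{-1}\int(f-\tilde f)^2$.

**Fact 5** (Yarotsky, 2017; Suzuki, 2019, Lemma 3). Let $M\ge2$ and $\epsilon\in(0,1)$. Multiplication on $[-M,M]^2$ can be approximated to accuracy $\epsilon$ by a ReLU network of size and depth $\mathcal O(\log(M/\epsilon))$, with parameters $\mathcal O(M^2)$. ReLU networks with at most $W$ nonzero parameters, depth at most $L$ and parameters bounded by $M$ have uniform $\epsilon$-entropy $\mathcal O(WL\log(DWLMR/\epsilon))$ on $B(0,R)\times[0,1]$.
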